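# Optimal sensing designs for sparse phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse phase retrieval, an $s$-sparse signal in $\mathbb R^p$ is estimated from $m$ intensities observed with noise of level $\sigma$. For Gaussian sensing vectors the minimax rate is $\sigma^2s\log(p/s)/m$. We ask what the rate becomes when any sensing vectors of the same energy may be used. For linear measurements, no fixed design improves on the Gaussian rate, and adaptive designs gain at most a logarithm. We show that both statements fail for intensities, and we determine the optimal rates up to universal constants. For sub-exponential noise, $\sigma\ge1$ and $s\log(ep/s)\lesssim m\le p$, the best fixed design has rate $\{\sigma^2s+\sigma s\log(ep/s)\}/m$. For sub-Gaussian noise the Gaussian design is suboptimal even when $\sigma$ is constant, and for nonnegative signals it can lose a polynomial factor. For $m\le p/s$, the best adaptive design has rate $\sigma^2\log^2(es)/m^2$. All these rates are attained in polynomial time.

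## 1. Introduction

Many optical detectors record the intensity of a wave and lose its phase. Phase retrieval is the task of recovering the signal from such data, and sparsity makes this possible with fewer measurements than unknowns [2]. We consider the model
$$y_j=(\mathbf A_j^\top\theta^*)^2+\varepsilon_j,\qquad j=1,\dots,m,\tag{1.1}$$
where $\theta^*\in\mathbb R^p$ has at most $s$ nonzero entries.

The statistical theory of (1.1) has been developed for Gaussian and sub-Gaussian sensing vectors. The benchmark rate $\sigma^2s\log(p/s)/m$ is due, up to logarithmic factors in the upper bounds, to Lecué and Mendelson [3] and Cai, Li and Ma [4]. Later work treats mirror descent [5], heavy-tailed noise [6] and support recovery [7].

Mai [1] studies a quasi-Bayesian estimator in the loss $\|\theta-\theta^*\|^2\|\theta+\theta^*\|^2$ and compares it with this benchmark. Assumption 1 of that paper asks that $|\mathbf A_j^\top u|$ be bounded. Read over the parameter ball, this is a bound on the energy $\|\mathbf A_j\|^2$, and it allows designs that are far from Gaussian. This suggests our question: *what is the minimax rate when bounded energy is the only constraint on the design?*

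For linear measurements the answer is known. Candès and Davenport [8] showed that no fixed matrix beats a Gaussian matrix of the same energy by more than a constant. Arias-Castro, Candès and Davenport [9] showed that choosing the rows adaptively saves at most the factor $\log(p/s)$.

Intensities behave differently. We prove matching upper and lower bounds for fixed designs, for fixed designs with nonnegative signals, and for adaptive designs. With a fixed design, locating the entries has a cost that is linear in $\sigma$ at high noise, and only their signs have a quadratic cost. With an adaptive design, the loss decays as $m^{-2}$ and depends only logarithmically on the sparsity.

Specially constructed designs have been used before to obtain robust or fast recovery from few intensities [10–14]. To our knowledge, the best noise sensitivity under an energy constraint has not been determined. The closest work on adaptive designs is that of Lattimore and Hao [15], who showed that adaptivity helps in dense phase retrieval; see also [16]. Their procedure takes at least $p$ measurements, so it does not reach the regime studied here.

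Our proofs use several known ideas. The upper bounds use polarization [10], median sketches [17] (applied to phaseless data in [14]), compressive binary search [18, 19] and median elimination [20]. They also use the idea of improving a reference direction step by step [15]. The information bound for fixed designs is a variant of the low-power capacity bound for the optical intensity channel [21]. A logarithmic price for an unknown scale, like the one in Theorem 3, also occurs in the search for a biased coin [22].

Section 2 sets out the problem and the measurement schemes. Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

## 2. Problem and method

### 2.1 Sparse phase retrieval with a chosen design

Let $\Theta_s=\{\theta\in\mathbb R^p:\|\theta\|_0\le s,\ \|\theta\|\le1\}$, and let $\Theta_s^+$ be its nonnegative part. As in [1], the loss is $d^2$, where
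$$d(\theta,\theta')=\|\theta-\theta'\|\,\|\theta+\theta'\|.$$

A *procedure* chooses the sensing vectors and returns an estimate $\hat\theta$. It may be randomized, and it knows $s$ and the noise parameters. The design is *fixed* if all the $\mathbf A_j$ are drawn before any observation is made. It is *adaptive* if $\mathbf A_j$ may depend on $y_1,\dots,y_{j-1}$.

We write $\mathcal R_{\rm fix}(\Theta)$ for the infimum of all $t$ such that some fixed-design procedure satisfies
$$\mathbb P\{d^2(\hat\theta,\theta^*)\le t\}\ge0.9$$
for each $\theta^*\in\Theta$ and each admissible noise law. We define $\mathcal R_{\rm ad}(\Theta)$ in the same way. Admissible designs and noise laws are specified in Section 3.1.

### 2.2 Three measurement schemes

**A reference vector.** Fix $u$, and put $\alpha=u^\top\theta^*$ and $x=\alpha\theta^*$. The difference between the measurements at $(u+v)/2$ and $(u-v)/2$ is
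$$v^\top x+\varepsilon-\varepsilon'.$$
We call this a *linear query* at $v$. Measuring at $u$ itself estimates $\alpha^2$. Given estimates $\hat x$ of $x$ and $\hat a$ of $\alpha^2$, and a tolerance $\eta>0$, we return
$$\hat\theta=\hat x/\sqrt{\hat a}\quad\text{if }\hat a\ge2\eta,\qquad\hat\theta=0\quad\text{otherwise}.\tag{2.1}$$

**A sketch.** Partition the coordinates uniformly at random into $B\le p$ buckets whose sizes differ by at most one. For each bucket $D$, use the vector $\sqrt{B/2}\,\mathbf 1_D$, whose squared norm is at most $p$. Repeat this with $w$ independent partitions, where $w$ is odd.

Let $\hat q_i$ be $2/B$ times the median of the $w$ measurements whose bucket contains $i$. This estimates $(\theta_i^*)^2$. If linear queries are used instead, let $\tilde x_i$ be $\sqrt{2/B}$ times the median. The noise is divided by $B$ in the first case and only by $\sqrt B$ in the second. This difference is the source of the gain over linear sensing.

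**Bisection.** Here we measure at $\sqrt p\,v$ with $\|v\|\le1$ and divide the result by $p$. References and queries then lie in the unit ball, and the noise level is $\nu=\sigma/p$.

Split a set $T$ of coordinates recursively into nearly equal halves, down to singletons. A *probe* of a node $D$ has independent entries uniform on $[-|D|^{-1/2},|D|^{-1/2}]$ in $D$, and zeros elsewhere. Starting at the root, we test each visited node with fresh probes. We visit the children of each node that passes, and we list the leaves that pass. There are two versions.

* In the *intensity search*, a node passes if the measurement at one probe exceeds $3\nu$ in absolute value.
* In the *linear search* with parameter $n$, a node at depth $l$ receives two probes. Each is used for $n_l=\lceil n2^{-l/2}\rceil$ linear queries. The node passes if either average exceeds $6\nu/\sqrt{n_l}$ in absolute value. Each listed $x_i$ is estimated by averaging $n$ fresh linear queries at $e_i$. All other entries are estimated by zero.

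## 3. Theoretical guarantees

### 3.1 Assumptions

**Assumption 1.** Every sensing vector satisfies $\|\mathbf A_j\|^2\le p$.

**Assumption 2.** The $\varepsilon_j$ are i.i.d., centered and independent of the randomization of the procedure. For some $\sigma>0$ and $\gamma\in[1,2]$, they satisfy $\mathbb E\exp(|\varepsilon_j/\sigma|^\gamma)\le2$.

The value $p$ in Assumption 1 is the mean energy of a standard Gaussian vector. Any other value amounts to rescaling $\sigma$. In Assumption 2, $\gamma=1$ gives sub-exponential noise, as in [1], and $\gamma=2$ gives sub-Gaussian noise.

### 3.2 Main results

Put
$$L=\log\frac{ep}{s},\qquad h=\log\frac{m}{sL},\qquad G=h^{1-1/\gamma}.$$
Thus $G=1$ for sub-exponential noise and $G=\sqrt h$ for sub-Gaussian noise. Below, $C_0$ is a large universal constant, and $\asymp$ denotes equality up to universal constants.

**Theorem 1.** *Under Assumptions 1 and 2, if $s\ge2$ and $C_0sL\le m\le p$, then*
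$$\mathcal R_{\rm fix}(\Theta_s)\asymp\min\left\{1,\ \frac{\sigma^2s}{m}+\frac{\sigma^2sL}{m(1+\sigma G)}\right\}.$$

**Remark 1.** The first term in the sum is the cost of the signs, and the second is the cost of the support. With Gaussian sensing vectors, the rate is at least $c\min\{1,\sigma^2sL/m\}$, even on $\Theta_s^+$. We check this after the proof of Theorem 2. When $\sigma^2sL\le m$, the Gaussian design therefore loses a factor of order at least $\min\{L,1+\sigma G\}$. For sub-Gaussian noise, this factor diverges at every fixed $\sigma$ as soon as $m/(sL)\to\infty$.

The images reconstructed in [1] are nonnegative. For such signals the cost of the signs disappears, and a further term enters the minimum.

**Theorem 2.** *Under the conditions of Theorem 1, if also $s\le\sqrt p$, then*
$$\mathcal R_{\rm fix}(\Theta_s^+)\asymp\min\left\{1,\ \sigma\sqrt{\frac Lm},\ \frac{\sigma^2sL}{m(1+\sigma G)}\right\}.$$

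Our last result concerns adaptive designs.

**Theorem 3.** *Under Assumptions 1 and 2, if $s\ge1$ and $C_0sL\le m\le p/s$, then*
$$\mathcal R_{\rm ad}(\Theta_s)\asymp\min\left\{1,\ \frac{\sigma^2\log^2(es)}{m^2}\right\}.$$

**Remark 2.** Take $\gamma=1$ and $\sigma\ge1$. Within the ranges of the theorems, the number of measurements needed for a small constant loss has the following order.

| Design | Measurements |
|---|---|
| Gaussian | at least $\sigma^2sL$ |
| Best fixed | $\sigma^2s+\sigma sL$ |
| Best fixed, nonnegative signal | $sL+\min\{\sigma^2L,\ \sigma sL\}$ |
| Best adaptive | $sL+\sigma\log(es)$ |

The lower bound in Theorem 3 comes from the difficulty of detecting any signal at all. Its logarithm is the price of not knowing how many entries carry the energy.

**Remark 3.** All our procedures run in polynomial time. The quantity $d(\theta,\theta')$ is the nuclear norm of $\theta\theta^\top-\theta'\theta'^\top$, so it satisfies the triangle inequality. Splitting the measurements among independent runs and selecting a central estimate therefore gives confidence $1-\delta$, with $m$ replaced by $cm/\log(2/\delta)$.

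## 4. Conclusion

The rate $\sigma^2s\log(p/s)/m$ is specific to the design. Under an energy constraint alone, fixed designs improve on it whenever $\sigma G$ is large, and adaptive designs change the power of $m$. These gains rely on the noise being additive, so that it does not grow with the measured intensity.

We have not optimized the constants or run simulations. It remains to find the best designs under photon-counting noise. It would also be useful to know whether the quasi-posterior of [1] attains the rates above when it is computed from our designs.

## Appendix A. Proofs

We write $\theta=\theta^*$, and $c,C$ denote positive universal constants. Since $C_0$ is large, $p/s$ is large and $36\le h\le L$. Also $G^2\le h$. Assumption 2 gives
$$\mathbb E\varepsilon_j^2\le2\sigma^2,\qquad\mathbb P(|\varepsilon_j|>\sigma t^{1/\gamma})\le2e^{-t}.$$

In the upper bounds we allow $Cm$ measurements. This is harmless, because replacing $m$ by $\lfloor m/C\rfloor$ changes the rates only by constant factors. The estimate $\hat\theta=0$ always has loss at most 1.

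In the lower bounds we take $\varepsilon_j=\sigma W_j/2$, where $W_j$ has density proportional to $e^{-|z|^\gamma}$. This law is admissible, since $\mathbb Ee^{|W/2|^\gamma}=(1-2^{-\gamma})^{-1/\gamma}\le2$.

### Proof of Theorem 1

**Upper bound.** Let $\varrho$ be the sum in the statement. Draw the reference $u$ uniformly from the sphere of radius $\sqrt p$. With probability at least $0.99$,
$$c\|\theta\|\le|\alpha|\le C.$$
Condition on such a $u$. The average $\hat a$ of $m$ measurements at $u$ satisfies $\mathbb E(\hat a-\alpha^2)^2\le2\varrho$. By Lemma 1 with $\eta=C\sqrt\varrho$, it suffices to construct $\hat x$ with $\|\hat x-x\|^2\le C\varrho$ with probability at least $0.98$.

*Case $\sigma G\le1$.* We use the following standard result [23, 24]. Let $\Phi$ be an $n\times p$ matrix with independent uniform entries $\pm n^{-1/2}$, where $n=\lceil CsL\rceil$. With probability at least $0.99$, whenever $x$ is $s$-sparse and $\|z-\Phi x\|\le\zeta$, any minimizer of $\|x'\|_1$ subject to $\|z-\Phi x'\|\le\zeta$ is within $C\zeta$ of $x$.

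Make $\lfloor m/n\rfloor$ linear queries at each row of $\sqrt n\,\Phi$. Averaging and dividing by $\sqrt n$ gives a vector $z$ with
$$\mathbb E\|z-\Phi x\|^2\le\frac{4\sigma^2}{\lfloor m/n\rfloor}\le C\varrho.$$
Markov's inequality finishes this case.

*Case $\sigma G>1$.* Use the sketch of Lemma 2, which has accuracy $\tau=C\sigma L/(mG)$. Put $\hat S=\{i:\hat q_i>\tau\}$. Since $e^{-4L}\le s/p\le s/m$,
$$\mathbb E|\hat S|\le2s,\qquad\mathbb E\|\theta_{\hat S^c}\|^2\le2s\tau+s/m.$$

Independently, make linear queries at $m$ uniform vectors $v_j\in\{\pm1\}^p$, with answers $z_j$. Set $\hat x_i=m^{-1}\sum_jz_jv_{ji}$ for $i\in\hat S$, and $\hat x_i=0$ otherwise. No sensing vector depends on the data. Each average is unbiased for $x_i$ and has variance at most $(\|x\|^2+4\sigma^2)/m$. Hence
$$\mathbb E\|\hat x-x\|^2\le C\left(\frac{\sigma sL}{mG}+\frac sm+\frac{\sigma^2s}m\right)\le C\varrho.$$
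The last step uses $1<\sigma G\le\sigma L/G$. Markov's inequality again applies.

**Lower bound.** Condition on the design. Put $k=s-1$, $p_0=\lfloor p/2\rfloor$ and $b=\lfloor p_0/k\rfloor\ge p/(3k)$. Fix $k$ disjoint blocks of size $b$ outside $\{1,\dots,p_0\}$. For $\Delta\le1/2$, draw
$$\theta=e_{i_0}/\sqrt2+g.$$
Here $i_0$ is uniform on $\{1,\dots,p_0\}$. Independently in each block, $g$ has one entry $\pm\sqrt{\Delta/k}$, with uniform location and sign.

Reveal $i_0$ to the estimator. We may assume $\hat\theta_{i_0}\ge0$, so that
$$d^2(\hat\theta,\theta)\ge\tfrac12\|\hat\theta-\theta\|^2.\tag{A.1}$$

*Signs.* Let $i_l$ be the location in block $l$, and let $\theta^{(l)}$ be $\theta$ with that entry removed. Flipping its sign changes the mean of $y_j$ by
$$\pm4\sqrt{\Delta/k}\,A_{ji_l}\,\mathbf A_j^\top\theta^{(l)}.$$
The index $i_l$ is independent of $\theta^{(l)}$. By Assumption 1,
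$$\sum_l\mathbb EA_{ji_l}^2\le p/b\le3k,\qquad\mathbb E(\mathbf A_j^\top\theta^{(l)})^2\le C.$$
By Lemma 3, the Kullback–Leibler divergence caused by one flip, averaged over $l$ and the prior, is at most $Cm\Delta/(k\sigma^2)$.

Take $\Delta=c\min\{1,\sigma^2s/m\}$. Pinsker's inequality shows that the expected fraction of wrong signs is at least $0.4$, even if the locations are revealed. So at least a quarter of the signs are wrong with probability at least $0.2$. On that event (A.1) gives $d^2\ge\Delta/8$.

*Locations.* Write $\bar g=\mathbb Eg$. This is zero here, but we keep it for the next proof. Put
$$D_j=\mathbf A_j^\top(e_{i_0}/\sqrt2+\bar g),\qquad Z_j=\mathbf A_j^\top(g-\bar g).$$
These variables are independent, and
$$\mathbb EZ_j^2\le3\Delta,\qquad\mathbb ED_j^2\le C(1+p\|\bar g\|^2).$$
The estimator knows $D_j$, and $y_j-D_j^2=2D_jZ_j+Z_j^2+\varepsilon_j$.

Apply Lemma 3 given $i_0$, with $V=4D_jZ_j/\sigma$, $U=2Z_j^2/\sigma$ and $t=2h$. The observations are independent given $\theta$, so summing over $j$ bounds the mutual information:
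$$I(g;y\mid i_0)\le Cm\left\{\frac{\Delta(1+p\|\bar g\|^2)}{\sigma^2}+\frac{G\Delta}{\sigma}\right\}+2sLe^{-h}.\tag{A.2}$$
For
$$\Delta=c\min\left\{1,\frac{\sigma^2sL}{m(1+\sigma G)}\right\},$$
the right side is at most $sL/100$.

In each block, guess the location at which $|\hat\theta_i|$ is largest. Any fixed guess is correct in at least half the blocks with prior probability at most $2^kb^{-k/2}\le e^{-sL/8}$. By Fano's inequality, our guess does so with probability at most
$$\frac{sL/100+\log2}{sL/8}\le\frac12.$$
Each wrong block contributes at least $\Delta/(2k)$ to $\|\hat\theta-\theta\|^2$. Thus $d^2\ge\Delta/8$ with probability at least $1/2$. The larger of the two lower bounds has the stated order. ∎

### Proof of Theorem 2

**Upper bound.** Since $s\le\sqrt p$, we have $pe^{-4L}\le1/p$. Each bound of Lemma 2 therefore holds for all coordinates at once with probability at least $0.99$. We give two procedures and use the one with the better guarantee.

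First, put $\hat\theta_i=\sqrt{(\hat q_i-\tau)_+}$. Then $\theta_i^2-2\tau\le\hat\theta_i^2\le\theta_i^2$ for all $i$. Since $\theta\ge0$, this gives $\|\hat\theta-\theta\|^2\le2s\tau$, and so
$$d^2\le8s\tau\le\frac{C\sigma sL}{mG}.$$

Second, take the reference $u=(1,\dots,1)$. Then $\alpha=\|\theta\|_1\ge\|\theta\|$ and $\|x\|_1=\alpha^2$. Put $\eta=C\sigma\sqrt{L/m}$. If $\eta>1$, return zero.

Otherwise, let $\hat a$ be the average of $m$ measurements at $u$. With probability at least $0.98$, both $|\hat a-\alpha^2|$ and $\|\tilde x-x\|_\infty$ are at most $\eta$. The estimate $\hat x_i=(\tilde x_i-\eta)_+$ then satisfies $|\hat x_i-x_i|\le\min\{x_i,2\eta\}$. Hence
$$\|\hat x-x\|^2\le\min\{4s\eta^2,\ 2\eta\alpha^2\}.$$
Apply Lemma 1 with $\kappa=1$. In its second case, $\delta\le C\sqrt\eta$ and $\delta\|\theta\|\le C\sqrt s\,\eta$. In both cases,
$$d^2\le C\min\{\eta,s\eta^2\}.$$
The two procedures together give the upper bound.

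**Lower bound.** Use the prior of Theorem 1 with all signs positive. Now $p\|\bar g\|^2=p\Delta/b\le3s\Delta$. This adds a term $Cms\Delta^2/\sigma^2$ in (A.2). The bound $I(g;y\mid i_0)\le sL/100$ therefore holds when $\Delta$ is a small multiple of the rate in Theorem 2. The same Fano argument concludes the proof. ∎

To check Remark 1, use this positive prior with Gaussian sensing vectors. Averaging also over the design gives $\mathbb E(2D_jZ_j+Z_j^2)^2\le C\Delta$. The first part of Lemma 3 then bounds the information by $Cm\Delta/\sigma^2$. So the Fano argument applies with $\Delta=c\min\{1,\sigma^2sL/m\}$.

### Proof of Theorem 3

Let $\mathcal D=\{1,2,4,\dots\}\cap[1,s]$, and put $J=|\mathcal D|\asymp\log(es)$.

**Lower bound.** Put $\mu=\min\{1,c_1\sigma J/m\}$, where $c_1$ is a small constant. Draw $k$ uniformly from $\mathcal D$, and take $k$ disjoint blocks of size $\lfloor p/k\rfloor\ge p/(2k)$. Independently in each block, give $\theta$ one entry $\pm\sqrt{\mu/k}$ with uniform location and sign. Thus $\|\theta\|^2=\mu$.

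Fix $a$ with $\|a\|^2\le p$, and define
$$\psi(a,\theta)=\min\{1,(a^\top\theta)^4/\sigma^2\},\qquad z_i=\mu a_i^2/\sigma.$$
Given $k$, the variable $a^\top\theta/\sqrt\sigma$ is a sum of independent symmetric variables $X_l$, one for each block. Truncating them at 1 and expanding the fourth moment gives
$$\mathbb E[\psi\mid k]\le\sum_l\mathbb E\min\{1,X_l^4\}+3\Big(\sum_l\mathbb EX_l^2\Big)^2\le\frac2p\sum_i\min\Big\{k,\frac{z_i^2}k\Big\}+\frac{12\mu^2}{\sigma^2}.$$
For every $z\ge0$ we have $\sum_{k\in\mathcal D}\min\{k,z^2/k\}\le4z$. Since $\sum_iz_i\le p\mu/\sigma$ and $J^2\le m$, it follows that
$$m\,\mathbb E\psi(a,\theta)\le\frac{8m\mu}{\sigma J}+\frac{12m\mu^2}{\sigma^2}\le20c_1.\tag{A.3}$$

Fix an adaptive procedure, and let $P_\theta$ be the law of its transcript. Put
$$\Psi(\theta)=\mathbb E_{P_0}\sum_j\psi(\mathbf A_j,\theta).$$
Under $P_0$ the sensing vectors do not depend on $\theta$. So (A.3) shows that $\Psi$ has prior mean at most $20c_1$.

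Let $\tilde P_\theta$ be the law of the transcript when each mean is replaced by $\min\{(\mathbf A_j^\top\theta)^2,\sigma\}$. The chain rule, Lemma 3 and Pinsker's inequality give $\mathrm{TV}(P_0,\tilde P_\theta)\le C\sqrt{\Psi(\theta)}$. The laws $P_\theta$ and $\tilde P_\theta$ agree outside the event that $(\mathbf A_j^\top\theta)^2>\sigma$ for some $j$. That event has $P_0$-probability at most $\Psi(\theta)$. Therefore
$$\mathrm{TV}(P_0,P_\theta)\le\Psi(\theta)+C\sqrt{\Psi(\theta)},$$
and the prior mean of this bound is at most $0.1$ when $c_1$ is small.

Suppose that the procedure achieves $d\le\mu/4$ with probability $0.9$ at $\theta=0$. Then $\|\hat\theta\|^2\le\mu/4$ has probability at least $0.8$ under the prior mixture. On this event, $d(\hat\theta,\theta)\ge\|\theta\|^2-\|\hat\theta\|^2\ge3\mu/4$. Hence $\mathcal R_{\rm ad}(\Theta_s)\ge\mu^2/16$.

**Upper bound.** We use the unit-ball scaling of Section 2.2. Choose a large constant $K_1$, and then a much larger constant $K$. Now put
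$$N=\lceil m/J\rceil,\qquad\mu=K\sigma/N.$$
We will achieve $d\le C\mu$. Since $m\le p/s$,
$$sN\le p,\qquad\nu\le\frac{2\mu}{KsJ},\qquad\frac{\nu^2ps}{N}\le\frac{2\mu^2}{K^2J}.\tag{A.4}$$

For $1/s\le f\le1$, a *scan of fraction $f$* with a given unit reference works as follows. Include each coordinate in a set $T$ independently with probability $f$. Split $T$ into as few blocks of size at most $\lceil p/s\rceil$ as possible. Run the linear search on each block with $n=\lceil N/(fs)\rceil$.

The expected numbers of blocks and of nonzero entries in $T$ are both at most $2fs$. By Lemma 4 and (A.4), the output is supported on $T$ and satisfies, given the past,
$$\mathbb E\|\hat x-x_T\|^2\le\frac{Cf^2\mu^2}{K^2J},\qquad\mathbb E(\text{measurements})\le C(N+fsL).\tag{A.5}$$

We will make at most $J+2$ scans. By Markov's inequality, outside an event of probability $C/K$, every scan satisfies
$$\|\hat x-x_T\|^2\le f^2\mu^2/K.\tag{A.6}$$

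Write $Q(u)=(u^\top\theta)^2$. If $x_T\ne0$ and $\|\hat x-x_T\|\le\|x_T\|/2$, then the angle between $\hat x$ and $x_T$ is at most $\pi/6$. Hence
$$Q(\hat x/\|\hat x\|)\ge\tfrac34\|\theta_T\|^2.\tag{A.7}$$
Whenever a list below is empty or $\hat x=0$, the procedure continues with an arbitrary unit vector.

Assume for now that $\|\theta\|^2\ge\mu$. Let $\omega$ be the largest number such that the entries with $\theta_i^2\ge\omega$ carry at least half of $\|\theta\|^2$. The entries with $\theta_i^2\le\omega$ also carry at least half, so $\omega\ge\mu/(2s)$. The procedure does not use $\omega$.

*Step 1: a first reference.* Independently for each $k\in\mathcal D$, include each coordinate in a set $T_k$ with probability $1/k$. Split $T_k$ into as few blocks as possible of size at most
$$b_k=\left\lceil\frac p{\max\{kN,s\}}\right\rceil\le\frac{2p}{\max\{kN,s\}}.$$
Run the intensity search on every block, and pool all the lists. By Lemma 4, the expected number of measurements is at most $C\sum_{k\in\mathcal D}(N+sL/k)\le Cm$.

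Call a pair $(i,k)$ *good* if $\theta_i^2\ge\omega$ and $k\theta_i^2\ge\mu/100$. We claim that, with probability at least $1-e^{-25}$, some good pair has $i\in T_k$. This is certain if some $(i,1)$ is good.

Otherwise, each $i$ with $\theta_i^2\ge\omega$ has a least good value $k_i\ge2$. It exists because $\max\mathcal D>s/2$. Minimality gives $k_i\theta_i^2<\mu/50$, so
$$\sum_{i:\,\theta_i^2\ge\omega}\frac1{k_i}\ge\frac{50}\mu\cdot\frac\mu2=25.$$
The events $\{i\in T_{k_i}\}$ are independent, which proves the claim.

Condition on the sets $T_k$, and fix such a pair. By Lemma 4, the coordinate $i$ is missed with probability at most $C\sqrt{\nu b_k}/|\theta_i|\le C/\sqrt K$.

Apply Lemma 5 to the pooled list, and let $u_0$ be the selected coordinate vector. This takes at most $Cm$ further measurements in expectation. By (A.4), $\nu\le4\omega/K$. Thus $Q(u_0)\ge\omega/2$ with probability at least $0.99$.

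*Step 2: strengthening the reference.* Put
$$q_r=\frac{2^r\mu}{4s},\qquad f_r=\frac{K_1q_r}\mu.$$
Run rounds $r=1,2,\dots$ while $f_r\le1$. There are fewer than $J$ of them. Every candidate $u_r$, including $u_0$, is measured once when it is created. The *current reference* is the candidate with the largest measured value. Round $r$ makes a scan of fraction $f_r$ with the current reference and sets $u_r=\hat x/\|\hat x\|$.

By (A.4) and Markov's inequality, all the candidate measurements have error at most $q_0/4$, outside an event of probability $C/K$. Since $Q(u_0)\ge\omega/2\ge q_0$, the current reference then always has at least half the largest value of $Q$ among the candidates.

Consider a round with $q_r>\omega/2$. The sum of $\theta_i^2$ over those $i\in T$ with $\theta_i^2\le\omega$ has mean at least $K_1q_r/2$. Its variance is at most $\omega$ times its mean. Chebyshev's inequality gives
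$$\mathbb P\{\|\theta_T\|^2<K_1q_r/4\}\le\frac{8\omega}{K_1q_r}.$$
These probabilities sum to at most $32/K_1$. We exclude all these events.

We now show by induction that $\max_{l\le r}Q(u_l)\ge q_r$. If $q_r\le\omega/2$, the candidate $u_0$ suffices. Otherwise, the reference used in round $r$ has $\alpha^2\ge q_{r-1}/2=q_r/4$. Together with (A.6), this gives
$$\|x_T\|^2\ge K_1q_r^2/16,\qquad\|\hat x-x_T\|^2\le K_1^2q_r^2/K.$$
For $K\ge64K_1$, (A.7) yields $Q(u_r)\ge3K_1q_r/16\ge q_r$.

The rounds stop when $f_{r+1}>1$, possibly at $r=0$. The current reference then has $Q\ge q_r/2\ge\mu/(4K_1)$.

*Step 3: estimation.* Make a scan of fraction 1 with this reference. Here $\|x\|^2\ge\mu^2/(4K_1)$, so (A.6) and (A.7) give a unit vector $u$ with $Q(u)\ge\frac34\|\theta\|^2$.

Make a second scan of fraction 1 with reference $u$, and let $\hat a$ be one measurement at $u$. Then $\|\hat x-x\|\le\mu$ by (A.6). Also $|\hat a-\alpha^2|\le\mu$, outside an event of probability $C/K$. Lemma 1 with $\eta=\mu$ gives $d\le C\mu$.

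If instead $\|\theta\|^2<\mu$, then $\alpha^2<\mu$ for every unit reference. With probability at least $1-C/K$ we have $\hat a<2\mu$. The output is then zero, and $d<\mu$.

Finally, $\sum_rf_r\le2$. By (A.5) and Step 1, the expected total number of measurements is at most $C(JN+sL)\le Cm$ for every $\theta\in\Theta_s$. Stop and return zero if the count reaches 100 times this bound. For large $K_1$ and $K$, all the failure probabilities sum to less than $0.1$. ∎

### A.1 Lemmas

**Lemma 1.** *Suppose that $|\hat a-\alpha^2|\le\eta$ and $\|\theta\|\le\kappa|\alpha|$. The estimate (2.1) satisfies either $d(\hat\theta,\theta)\le3\kappa^2\eta$, or*
$$\alpha^2\ge\eta\quad\text{and}\quad d(\hat\theta,\theta)\le\delta(2\|\theta\|+\delta),\qquad\text{where }\ \delta=\frac{2(\|\hat x-x\|+\kappa\eta)}{|\alpha|}.$$
*In particular, if $\|\hat x-x\|\le\eta$, then $d(\hat\theta,\theta)\le C(1+\kappa)^2\eta$.*

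*Proof.* If $\hat a<2\eta$, then $\alpha^2\le3\eta$ and $d=\|\theta\|^2\le3\kappa^2\eta$.

Otherwise $\eta\le\alpha^2\le3\hat a/2$. Changing the sign of $\theta$ if necessary, assume $\alpha>0$. Since $|\alpha/\sqrt{\hat a}-1|\le\eta/\hat a$,
$$\|\hat\theta-\theta\|\le\frac{\|\hat x-x\|}{\sqrt{\hat a}}+\frac{\eta\|\theta\|}{\hat a}\le\delta.$$
This gives the bound on $d$. For the last assertion, use $\delta\|\theta\|\le2\kappa(1+\kappa)\eta$ and $\delta^2\le4(1+\kappa)^2\eta$. ∎

**Lemma 2.** *Let $C_0sL\le m\le p$. There are sketches, each using at most $2m$ measurements, such that for every $i$,*
$$\mathbb P\Big\{|\hat q_i-\theta_i^2|>\frac{C\sigma L}{mG}\Big\}\le e^{-4L},\qquad\mathbb P\Big\{|\tilde x_i-x_i|>C\sigma\sqrt{\frac Lm}\Big\}\le e^{-4L}.$$

*Proof.* For $t\in[36,h]$, choose an odd $w\in[16L/t,18L/t]$ and put $B=\lfloor m/w\rfloor$. Then $B\ge mt/(36L)\ge se^t$.

Call a partition *bad* for $i$ if the bucket of $i$ contains another support point, or if a noise variable used for that bucket exceeds $\sigma t^{1/\gamma}$ in absolute value. Two given coordinates share a bucket with probability at most $1/B$. So the partitions are independently bad, each with probability at most $s/B+4e^{-t}\le5e^{-t}$. At least half of them are bad with probability at most
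$$2^w(5e^{-t})^{w/2}\le e^{-tw/4}\le e^{-4L}.$$
Outside this event,
$$|\hat q_i-\theta_i^2|\le2\sigma t^{1/\gamma}/B,\qquad|\tilde x_i-x_i|\le2\sigma t^{1/\gamma}\sqrt{2/B}.$$
Take $t=h$ for the first sketch and $t=36$ for the second. ∎

**Lemma 3.** *Let $W$ have density proportional to $e^{-|z|^\gamma}$. The Kullback–Leibler divergence $\mathcal K(z)$ of the law of $W+z$ from that of $W$ is at most $C\min\{z^2,|z|^\gamma\}$. If $(U,V)$ is independent of $W$ and $U\ge0$, then for every $t\ge1$,*
$$I\big((U,V);U+V+W\big)\le C\,\mathbb EV^2+Ct^{1-1/\gamma}\,\mathbb EU+2e^{-t}.$$

*Proof.* The function $\mathcal K(z)=\mathbb E|W+z|^\gamma-\mathbb E|W|^\gamma$ is even and vanishes at zero. The second derivative of $|z|^\gamma$, viewed as a measure, has mass at most 4 on $[-1,1]$ and density at most 2 elsewhere. Since $W$ has bounded density, $\mathcal K''\le C$, and so $\mathcal K(z)\le Cz^2$. The inequality $|W+z|^\gamma+|W-z|^\gamma\le2|W|^\gamma+2|z|^\gamma$ gives $\mathcal K(z)\le|z|^\gamma$.

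Put $M=t^{1/\gamma}$, and write $U=M\ell+U'$ with $\ell=\lfloor U/M\rfloor$. Comparing the law of $\ell$ with a geometric law bounds its entropy:
$$H(\ell)\le t\,\mathbb E\ell-\log(1-e^{-t})\le t^{1-1/\gamma}\,\mathbb EU+2e^{-t}.$$
Given $\ell$, compare the output with $M\ell+W$. This shows that the conditional information is at most
$$\mathbb E\mathcal K(V+U')\le C\,\mathbb EV^2+C\,\mathbb E(U')^\gamma\le C\,\mathbb EV^2+CM^{\gamma-1}\,\mathbb EU.$$
Adding the two bounds proves the lemma. ∎

**Lemma 4.** *Suppose that $|T|\le b$ and that $T$ contains $k$ support points.*

*(a) The intensity search uses at most $C(1+k\log(eb))$ measurements in expectation. It misses a given support point $i\in T$ with probability at most $C\sqrt{\nu b}/|\theta_i|$.*

*(b) The linear search uses at most $C(1+k)(n+\log(eb))$ measurements in expectation, and*
$$\mathbb E\|\hat x-x_T\|^2\le C(1+k)\nu^2b/n.$$

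*Proof.* In either search, Chebyshev's inequality shows that a node without support points passes with probability at most $1/4$. The expected number $V_l$ of visited nodes at depth $l$ therefore satisfies $V_{l+1}\le2k+V_l/2$. Hence $V_l\le2^{-l}+4k$.

The depth is at most $\lceil\log_2b\rceil$. The leaves lie at no more than two depths, so the expected length of the list is at most $C(1+k)$. Both bounds on the number of measurements follow.

A node $D$ at depth $l$ has size at most $2b2^{-l}$. If $i\in D$ and $v$ is a probe, then $v^\top\theta$ has density at most $\sqrt{|D|}/(2|\theta_i|)$. The same holds with $x$ in place of $\theta$.

In (a), let $\xi$ be the noise, which is independent of $v$. The node can fail only if $(v^\top\theta)^2\le3\nu+|\xi|$. This has probability at most $C\sqrt{\nu|D|}/|\theta_i|$. Summing over the ancestors of $i$, including the leaf, proves (a).

In (b), each of the two independent averages falls below the threshold with probability at most $6\nu\sqrt{|D|/n_l}/|x_i|$. Therefore
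$$x_i^2\,\mathbb P(i\text{ is missed})\le\sum_{l\ge0}\frac{72\nu^2b2^{-l}}{n_l}\le\frac{C\nu^2b}n.$$
Each listed coordinate adds at most $4\nu^2/n$ to the expected squared error. Summing over coordinates proves (b). ∎

**Lemma 5** (median elimination [20]). *Given a list of $M$ coordinates, $CM$ measurements suffice to select a coordinate $\hat\imath$ with*
$$\mathbb E\Big[\max_{i\text{ listed}}\theta_i^2-\theta_{\hat\imath}^2\Big]\le C\nu.$$

*Proof.* In round $l=0,1,\dots$, measure at each surviving $e_i$ a total of $\lceil(3/2)^l\rceil$ times. Keep the half with the largest averages, rounded up, and stop when one coordinate remains. The total cost is at most $CM\sum_l(3/4)^l$.

In each round, some survivor has an absolute estimation error of at most twice the mean absolute error in that round. If the best coordinate is discarded, its average is no larger than that survivor's. So the largest surviving value of $\theta_i^2$ falls by at most the sum of their two absolute errors. This has expectation at most $C\nu(2/3)^{l/2}$. Summing over $l$ proves the lemma. ∎
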